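# Critical Costs in Sharing Networks with *a priori* Unions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how expensive licensing agreements can become before none survives. Firms are paid the $(\alpha,\beta)$-power index of Aleandri, Ciardiello and Di Liddo, with $\beta>0$. Links inside a sector are fixed and free, while each available link between sectors is optional and costly for both partners. The largest cost at which a nonempty pairwise stable set of agreements exists has the form $\alpha+\beta\theta^*$, and we determine all possible values of $\theta^*$. With two or three sectors they are the nonnegative integers. With four or more they are $0$, $1/2$ and the rational numbers at least $1$. Survival can be decided in polynomial time up to the cost $\alpha+\beta$. With four or more sectors it is NP-complete at cost $\alpha+\beta\theta$ for every fixed rational $\theta>1$. Finally, suppose that there are $r\ge4$ sufficiently large sectors and that every firm can contract with a fixed fraction $\delta>0$ of each other sector. The worst-case critical cost is exactly $\alpha+\beta$ for $\delta\le1/(r-1)$, and at least $\alpha+\frac43\beta$ for every larger $\delta$.

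## 1. Introduction

A licensor values a partner for two reasons: the partner takes a license, and it may pass the technology on. The second source of value is fragile. It disappears when the partner loses its other connections, and it is diluted when the partner also deals with the licensor's rivals. Once an agreement costs more than a direct license earns, it can survive only with the support of other links.

Aleandri et al. (2025) capture both sources of value in a power index on graphs with *a priori* unions, where a license is worth $\alpha$ and a sublicense $\beta$. They represent the index as a Shapley value and observe that a new link can harm a third firm. Their network is given. We let firms choose their agreements, and ask: **up to what cost can a sharing network sustain any licensing at all?**

In Section 2, we formulate the question through the pairwise stability of Jackson and Wolinsky (1996). Link formation with centrality payoffs has been studied by Tatko and Griffin (2012), Istrate and Bonchiş (2020) and Arieli et al. (2026), for measures that do not involve unions. With unions, stability requires that no outside sector hold too large a share of a firm's neighborhood. This is a local version of the frequency condition used for $\ell$-diversity in data privacy (Xiao and Tao, 2006).

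In Section 3, we find all values of the critical cost. Every nonnegative rational number occurs as the relevant ratio at a single firm, yet the values for a whole network have gaps. The closest earlier work is on properly colored closed trails and walks (Abouelaoualim et al., 2008; Gutin et al., 2017) and on trails with forbidden transitions (Nguyễn, 2019). Those papers give criteria for the existence of such objects. We show that these objects account for every cost between $\alpha$ and $\alpha+\beta$, and we determine what happens above.

In Section 4, we classify the complexity of deciding survival and of finding a largest stable network, for every number of sectors and every rational normalized cost. One of the algorithms rests on the simplex matching theorem of Anshelevich and Karagiozova (2011).

In Section 5, we find the sharp level of access to other sectors that guarantees survival beyond $\alpha+\beta$, when there are at least four sectors and all are large. Conditions of this kind are familiar from multipartite tiling problems, where linear programming duality is also used (Martin et al., 2017). To our knowledge, neither the critical cost nor this threshold has been studied before.

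The proofs are collected in the Appendix.

## 2. Stable agreements in Sharing Networks

Let $(E,\Pi)$ be a simple graph on a finite set $N$ of firms, together with a partition $\Pi=(S_1,\dots,S_r)$ of $N$ into $r\ge2$ unions, or sectors. Write $S^i$ for the sector of $i$, and $d_j(S)$ for the number of neighbors of $j$ in $S$. The index of Aleandri et al. (2025) is

$$\varphi_i^{(\alpha,\beta)}(E,\Pi)=\sum_{j\notin S^i:\ ij\in E}\left(\alpha+\beta\,\frac{d_j(N\setminus S^i)}{d_j(S^i)}\right).$$

Throughout, $\alpha\ge0$ and $\beta>0$.

**Preliminary notation.** Split $E$ into the set $I$ of internal links, which lie inside a sector, and the set $X$ of external links. We assume $X\ne\emptyset$. The links in $X$ are opportunities, and the firms choose a set $F\subseteq X$ of agreements. We write:

- $w_j$ for the internal degree of $j$;
- $y_j^a$ for the number of partners of $j$ in $S_a$ under $F$, and $y_j=\sum_a y_j^a$;
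- $c\ge0$ for the cost of an agreement to each partner, and $\theta=(c-\alpha)/\beta$ for the normalized cost.

A firm $j$ is *active* if $y_j>0$. The payoff of $i\in S_a$ is

$$U_i(F)=\varphi_i^{(\alpha,\beta)}(I\cup F,\Pi)-c\,y_i=\beta\sum_{j:\ ij\in F}\left(\frac{w_j+y_j-y_j^a}{y_j^a}-\theta\right).\tag{1}$$

An internal link adds nothing to the index of its endpoints. If internal links were also optional and costly, they would all be dropped. That variant is therefore the case $I=\emptyset$.

**Definition 1.** A set $F\subseteq X$ is *pairwise stable* if:

1. no firm strictly gains by deleting one of its links in $F$;
2. no link in $X\setminus F$ would weakly benefit both its endpoints and strictly benefit one.

**Definition 2.** A set $F\subseteq X$ is *$\theta$-sustainable* if

$$\theta\,y_j^a\le w_j+y_j-y_j^a\qquad\text{for all } j \text{ and } a.\tag{2}$$

The *spillover ratio* of an active firm $j$ is

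$$\sigma_j(F)=\min_{a:\ y_j^a>0}\frac{w_j+y_j-y_j^a}{y_j^a}.$$

For nonempty $F$, let $\sigma(F)$ be the least spillover ratio of an active firm. Set

$$\theta^*=\theta^*(E,\Pi)=\max_{\emptyset\ne F\subseteq X}\sigma(F).$$

**Proposition 3.** *Every pairwise stable set is $\theta$-sustainable, and every inclusion-maximal $\theta$-sustainable set is pairwise stable. Hence a nonempty pairwise stable set exists if and only if $c\le\alpha+\beta\theta^*$.*

We call $\alpha+\beta\theta^*$ the *critical cost*.

**Example 4.** Take the ten-firm, three-sector market in Example 1 of Aleandri et al. (2025). Toyota and NVIDIA each have one internal link, so their agreement alone has $\sigma=1$.

With three sectors, $\sigma_j\le w_j+1$. A set with $\sigma>1$ can therefore involve only firms with internal links, namely Toyota, Ford and the semiconductor firms. Toyota or Ford would then be active with partners in a single sector, and its ratio would be at most $1$. The critical cost is thus $\alpha+\beta$.

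## 3. On the values of the critical cost

We begin with a network whose critical cost lies strictly between $\alpha$ and $\alpha+\beta$. It adapts the graph that Gutin et al. (2017) use to separate closed walks from closed trails.

**Example 5.** Take two disjoint five-cycles whose firms belong, in cyclic order, to the sectors $(4,1,2,3,1)$ and $(3,1,2,4,1)$. Join their first firms by a link, and let $I=\emptyset$.

A set with $\sigma>0$ contains all or none of the links of each cycle. Each cycle needs the joining link, and the joining link needs both cycles. So the set is $X$, and $\theta^*=\sigma(X)=1/2$.

No other value between $0$ and $1$ is possible.

**Proposition 6.** *If $\theta^*>0$, then $\theta^*\ge1/2$. If $\theta^*>1/2$, then $\theta^*\ge1$.*

With at most three sectors, the gaps continue indefinitely. In this case, orient the external links according to $S_1\to S_2\to S_3\to S_1$.

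**Proposition 7.** *Let $r\le3$. Then $\theta^*$ is an integer. For an integer $m\ge1$, we have $\theta^*\ge m$ if and only if the digraph induced by the firms with $w_j\ge m-1$ contains a directed cycle, or a directed path between two distinct firms with $w_j\ge m$.*

Our main result says that these are the only restrictions.

**Theorem 8.** *Fix $r\ge2$. As $(E,\Pi)$ ranges over networks with $r$ sectors, the set of values of $\theta^*$ is*

$$\Theta_r=\begin{cases}\{0,1,2,\dots\}&\text{if } r\le3,\\[2pt] \{0,\tfrac12\}\cup\big(\mathbb Q\cap[1,\infty)\big)&\text{if } r\ge4.\end{cases}$$

*For networks without internal links, the set of values is $\Theta_r\cap[0,r-2]$.*

Thus, if some licensing survives at a cost slightly above $\alpha$, then some licensing, possibly through different agreements, survives up to $\alpha+\beta/2$. With at most three sectors it survives up to $\alpha+\beta$.

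## 4. On the computation of stable networks

Survival is easy to decide in the range where the values in Theorem 8 are discrete, and hard where they are dense.

**Theorem 9.**

1. *The number $\min\{\theta^*,1\}$ can be computed in polynomial time. If $r\le3$, so can $\theta^*$.*
2. *Fix $r\ge4$ and a rational $\theta>1$. Deciding whether a nonempty pairwise stable set exists is NP-complete. It is NP-hard even to distinguish $\theta^*=\lceil\theta\rceil$ from $\theta^*\le\lceil\theta\rceil-1$. If $\theta\le r-2$, both statements hold for networks without internal links.*

For four sectors without internal links, $\theta^*\le2$. Part 1 then approximates $\theta^*$ within a factor $2$. By part 2, this factor is optimal unless $\mathrm P=\mathrm{NP}$.

A planner may also want as many agreements as stability allows. With three or more sectors, $\alpha+\beta$ is an isolated tractable cost for this problem.

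**Theorem 10.** *Fix $r\ge2$ and a rational $\theta$, and allow internal links. A pairwise stable set of maximum cardinality can be found in polynomial time if $r=2$, or $\theta\le0$, or $\theta=1$. In every other case the problem is NP-hard.*

## 5. On networks with wide access

Since survival beyond $\alpha+\beta$ is hard to recognize, we look for a simple sufficient condition.

**Definition 11.** The *access* of $(E,\Pi)$ is the minimum of $d_i(S_a)/|S_a|$ over all firms $i$ and sectors $S_a\ne S^i$.

Positive access ensures survival up to $\alpha+\beta$, but it need not ensure more.

**Proposition 12.** *Let $r\ge4$. Every network with positive access has $\theta^*\ge1$. For every $k\ge1$, there is a network without internal links, with sectors of size $k(r-1)$ and access $1/(r-1)$, for which $\theta^*=1$. In this network, $U_i(X)>0$ for every firm $i$ whenever $\theta<r-2$.*

For $1<\theta<r-2$, every firm in this network prefers full sharing to no sharing, yet only the empty set is pairwise stable. In large markets, any fixed increase in access raises the guaranteed critical cost by at least $\beta/3$.

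**Theorem 13.** *Let $r\ge4$ and $\delta>1/(r-1)$. There is $n_0=n_0(r,\delta)$ such that every network with $r$ sectors, each of size at least $n_0$, and access at least $\delta$ satisfies $\theta^*\ge4/3$. If $r=4$, it satisfies $\theta^*\ge2$.*

For four large sectors, the worst-case critical cost is therefore $\alpha+\beta$ when $0<\delta\le1/3$, and $\alpha+2\beta$ when $1/3<\delta\le1$. The latter value is exact because $\theta^*\le2$ when $I=\emptyset$.

The obvious witness for $\theta^*\ge2$, a clique with one firm from each sector, need not exist even at access $2/3$. To see this, color each sector evenly with three colors, and link firms that differ in both sector and color.

## Concluding Remarks

The cost $\alpha+\beta$, the value of one license plus one sublicense, plays several roles when there are at least four sectors. The gaps in the critical cost end there, and deciding survival becomes NP-complete just above it. It is also the worst-case critical cost at every positive access level up to $1/(r-1)$.

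These results concern the existence of stable agreements, and they do not say which stable set a process of negotiation would reach. For $r\ge5$, the threshold in Theorem 13 is sharp, but we do not claim that the constant $4/3$ is optimal.

## Appendix: Proofs

Two conventions apply to all constructions. To give a firm internal degree $w$, we attach $w$ new firms of its own sector that have no external links. To increase the number of sectors, we add isolated firms.

**Proof of Proposition 3.** Let $i\in S_a$ and $j\in S_b$. Adding or deleting $ij$ leaves unchanged the terms of (1) that belong to the other partners of $i$. So the value of $ij$ to $i$ is the term indexed by $j$, evaluated with $ij$ present. Condition 1 of Definition 1 is therefore equivalent to (2).

Suppose that $F$ is sustainable and that $ij$ violates condition 2. Then $F\cup\{ij\}$ satisfies (2) for the pairs $(j,a)$ and $(i,b)$. In every other instance of (2), the left side is unchanged and the right side does not decrease. Hence $F$ is not maximal.

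Finally, a nonempty set $F$ is sustainable exactly when $\sigma(F)\ge\theta$, and every sustainable set lies in a maximal one. ∎

**Proof of Proposition 6.**

*STEP 1: the first gap.* Let $\sigma(F)>0$. Then every active firm with $w_j=0$ has partners in at least two sectors.

Build a walk in $F$ as follows. Start at an active firm with $w_j\ge1$ if one exists, and at any active firm otherwise, and follow any link. On arriving at a firm with $w_j\ge1$, stop. At any other firm, continue to a partner whose sector differs from that of the previous firm. If a link is about to be traversed a second time in the same direction, stop and keep only the closed walk that began with its first traversal.

The result is a closed walk, or a walk whose two ends have positive internal degree. It uses each link at most twice. Each passage through a firm joins partners in different sectors, including the passage that closes a closed walk.

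Let $F'$ be the set of links used. At a firm $j$, the number of traversals of links to $S_a$ is at most the number of traversals of its other links, plus the number of ends of the walk at $j$. The last number is at most $2w_j$. Thus, in $F'$,

$$y_j^a\le2(y_j-y_j^a)+2w_j,$$

and $\sigma(F')\ge1/2$.

*STEP 2: alternating trails.* Let $G$ be a loopless multigraph in which the edges at each node are divided into classes. Call a closed trail *alternating* if every passage through a node uses two different classes.

We need the following known fact, whose proof we recall (see Abouelaoualim et al., 2008; Nguyễn, 2019): *if $G$ is connected and bridgeless, with at least two nonempty classes at every node, then it has an alternating closed trail.*

Form a graph $L(G)$ on the half-edges of $G$. Join the two halves of each edge, which gives a perfect matching $M$. Also join any two half-edges that lie at the same node in different classes. The $M$-alternating cycles of $L(G)$ correspond to the alternating closed trails of $G$. Such a trail therefore exists exactly when $M$ is not the only perfect matching.

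Under the hypothesis, the half-edges at each node induce a connected graph, so no edge of $M$ is a bridge of $L(G)$. By Kotzig's theorem (1959), a unique perfect matching of a nonempty graph contains a bridge. The fact follows.

*STEP 3: from trails to agreements.* Given a nonempty $F$, form a multigraph $\widehat F$ from the active firms and the links of $F$. Add a node $*$, joined to each active $j$ by $w_j$ parallel edges, and omit $*$ if it is isolated. At a firm, classify the links by the sector of the partner, and put all edges to $*$ in one further class. At $*$, give every edge its own class.

Suppose that $\widehat F$ has an alternating closed trail, and let $F'$ be its set of external links. The set $F'$ is nonempty, because a passage through a firm cannot use two edges to $*$. At a firm $j$, the trail pairs the links to $S_a$ injectively with edges of other classes. Hence $y_j^a\le w_j+y_j-y_j^a$ in $F'$, and $\sigma(F')\ge1$.

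*STEP 4: the second gap.* Let $\sigma(F)>1/2$. Every active firm has at least two classes in $\widehat F$. Take a component of $\widehat F$. If it is bridgeless, then $*$, if present, also has at least two classes, and Step 2 applies.

Otherwise, delete the bridges of the component. At least two of the resulting pieces are incident with exactly one bridge. Choose such a piece $B$ that does not contain $*$. Every active firm has degree at least two in $\widehat F$, so $B$ is not a single node. Being connected and bridgeless, $B$ has minimum degree at least two.

Suppose that all edges of $B$ at some firm $j$ lead to one sector $S_a$. Then $y_j^a\ge2$. Since $j$ has at most one edge outside $B$, we also have $w_j+y_j-y_j^a\le1$. This contradicts $\sigma_j(F)>1/2$. Hence Step 2 applies to $B$.

In both cases, Step 3 gives $\theta^*\ge1$. ∎

**Proof of Proposition 7.** Let $y_j^-$ and $y_j^+$ be the in-degree and out-degree of an active firm $j$ in $F$. Then

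$$\sigma_j(F)=\frac{w_j+\min\{y_j^-,y_j^+\}}{\max\{y_j^-,y_j^+\}}.$$

A cycle or path as in the statement therefore has $\sigma\ge m$.

Conversely, suppose that $\sigma(F)>m-1$. Since $\sigma_j\le w_j+1$, every active firm has $w_j\ge m-1$. At a source or sink of $F$ we have $\sigma_j\le w_j$, and so $w_j\ge m$. Either $F$ contains a directed cycle, or a maximal directed path of $F$ joins a source to a sink.

Thus $\theta^*>m-1$ implies the stated condition, which implies $\theta^*\ge m$. Both claims follow. ∎

The next two proofs share a construction. Fix integers $s\ge4$ and $w\ge0$, and put $g=w+s-2\ge2$. Only the sectors $S_1,\dots,S_s$ will carry external links. Call a firm *rigid* if it has internal degree $w$ and there is at most one sector in which it has more than one neighbor through $X$.

**Lemma 14.** *If a rigid firm $j$ is active and $\sigma_j(F)>g-1$, then it has exactly one partner in each of the other $s-1$ sectors. With these partners, $\sigma_j(F)=g$.*

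*Proof.* If $j$ has two partners in one sector, then $\sigma_j\le(w+s-2)/2=g/2\le g-1$. Otherwise $\sigma_j=w+y_j-1$ with $y_j\le s-1$. This exceeds $g-1$ only when $y_j=s-1$. ∎

A *necklace* of length $m\ge2$ has firms $(a,t)\in S_a$, for $1\le a\le s$ and positions $t=1,\dots,m$ taken modulo $m$. Its links are:

- $(a,t)(b,t)$ for all $a\ne b$, except when $\{a,b\}$ is $\{1,2\}$ or $\{3,4\}$;
- $(3,t)(4,t+1)$.

A necklace is connected. It has no links between $S_1$ and $S_2$. Apart from this, each firm has exactly one neighbor in each other sector.

**Proof of Theorem 8.** The number $\theta^*$ is rational and nonnegative, so Propositions 6 and 7 give $\theta^*\in\Theta_r$. If $I=\emptyset$, then $\max_a y_j^a\ge y_j/(r-1)$ gives $\theta^*\le r-2$.

A single external link whose endpoints have internal degree $m\ge0$ gives $\theta^*=m$. A triangle across three sectors gives $1$, and Example 5 gives $1/2$, both without internal links.

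It remains to realize a rational $\theta>1$ when $r\ge4$. Put $g=\lceil\theta\rceil$ and choose

$$(s,w)=\begin{cases}(g+2,\,0)&\text{if }\theta\le r-2,\\ (4,\,g-2)&\text{otherwise.}\end{cases}\tag{3}$$

Write $\theta=g-1+p/q$ with integers $1\le p\le q$, and take a necklace of length $2q$. Merge the firms $(1,t)$ with $t\le q$ into a hub $h_1$. Merge the firms $(2,t)$ with $t>q$ into a hub $h_2$. Then add:

- the links $h_1(2,t)$ and $h_2(1,q+t)$, for $1\le t\le p$;
- the links $(2,t)(1,q+t)$, for $p<t\le q$.

Give the hubs internal degree $qw$, and the other necklace firms internal degree $w$.

Each of these other firms is rigid, with exactly one neighbor in each other sector. They induce a connected graph. Indeed, at each position one of $(1,t)$ and $(2,t)$ is not part of a hub and is adjacent to every $(a,t)$ with $a\ge3$, and the links $(3,t)(4,t+1)$ join consecutive positions.

The hubs are not adjacent, so every external link has a rigid endpoint. By Lemma 14 and connectedness, any nonempty $F$ with $\sigma(F)>g-1$ equals $X$.

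In $X$, the firms other than the hubs have ratio $g$. Each hub has $q$ partners in each of $s-2$ sectors and $p$ partners in the remaining one. Its ratio is

$$\frac{qw+(s-3)q+p}{q}=\theta.$$

Hence $\theta^*=\theta$. In the first case of (3), no internal links are used. ∎

**Proof of Theorem 9.**

*Part 1.* Starting from $X$, repeatedly delete all external links of an active firm whose current ratio is zero. Such a firm has no internal links and has partners in only one sector. It is therefore inactive in every subset of the current links that has $\sigma>0$. Hence $\theta^*>0$ exactly when some links remain at the end.

By Steps 2–4 in the proof of Proposition 6, $\theta^*\ge1$ exactly when $L(\widehat X)$ has a perfect matching other than $M$. This is tested by deleting each edge of $M$ in turn and running a matching algorithm. By Proposition 6, the two tests determine $\min\{\theta^*,1\}$.

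For $r\le3$, test the condition of Proposition 7 for $m=1,\dots,|N|$.

*Part 2.* A nonempty sustainable set is a certificate, so the problem is in NP. We reduce from Exact Cover by 3-Sets (Garey and Johnson, 1979), with ground set $Z$ and family of triples $\mathcal T$. Put $g=\lceil\theta\rceil$ and choose $(s,w)$ by (3).

Take a main necklace whose positions are the elements of $Z$. For each $T\in\mathcal T$, take a necklace whose three positions are the elements of $T$, and denote its firms by $(a,z)_T$. For $z\in T$, add the links $(1,z)(2,z)_T$ and $(2,z)(1,z)_T$. Give all necklace firms internal degree $w$. They are all rigid.

Suppose that $\sigma(F)>g-1$. By Lemma 14, an active firm uses all its links inside its necklace, so each necklace is wholly active or wholly inactive. An active triple necklace also uses all six of its links to the main necklace. The main necklace is therefore active. Each firm $(1,z)$ has exactly one partner in $S_2$, so $z$ lies in exactly one active triple. The active triples form an exact cover.

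Conversely, given an exact cover, take the main necklace, the necklaces of the cover, and the links between them. This set has $\sigma=g$.

Thus $\theta^*=g$ if an exact cover exists, and $\theta^*\le g-1<\theta$ otherwise. ∎

**Proof of Theorem 10.** By Proposition 3, the task is to find a largest sustainable set. If $\theta\le0$, this is $X$. If $r=2$ and $\theta>0$, then (2) reads $y_j\le\lfloor w_j/\theta\rfloor$, which is a bipartite $b$-matching problem.

*STEP 1: the case $\theta=1$.* We use the following theorem of Anshelevich and Karagiozova (2011). Suppose that a hypergraph has edges of sizes two and three, with nonnegative costs. Suppose also that the three pairs inside each triple are edges, with total cost at most twice the cost of the triple. Then a minimum-cost perfect matching, if one exists, can be found in polynomial time.

As nodes, take the two halves of every link in $X$, $w_j$ tokens for each firm $j$, and two dummies. At each firm, classify the half-links by the sector of the partner, and let the tokens form one further class. The hyperedges are:

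- the two halves of a link, at cost $1$;
- any two or three elements at one firm that lie in pairwise different classes, at cost $0$;
- any two or three elements among all tokens and dummies, at cost $0$.

The hypothesis of the theorem holds.

Given a perfect matching, let $F$ consist of the links whose cost-one edge is not used. The matching costs $|X|-|F|$. At a firm $j$, each half-link of $F$ towards $S_a$ lies in its own hyperedge, together with a token or a half-link of $F$ from another class. So $F$ is $1$-sustainable.

Conversely, let $F$ be $1$-sustainable. At an active firm $j$, take the half-links of $F$ together with $\max\{0,\,2\max_a y_j^a-y_j\}$ tokens. By (2), enough tokens exist. Among these $n\ge2$ elements, no class has more than $h=\lfloor n/2\rfloor$ members. List them class by class, and group them by position modulo $h$. Each group is a hyperedge of cost zero. The dummies and all unused tokens can also be split into pairs and triples. Adding the cost-one edges of $X\setminus F$ gives a perfect matching of cost $|X|-|F|$.

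A minimum-cost perfect matching therefore yields a largest sustainable set.

*STEP 2: a directed formulation.* Now let $r\ge3$, $\theta>0$ and $\theta\ne1$. Consider a directed multigraph with integer node parameters $w_v\ge0$ and positive integer arc weights. Make each node a firm in $S_1$ of internal degree $w_v$. Replace an arc of weight $\omega$ by a path of $3\omega$ links that follows $S_1\to S_2\to S_3\to S_1$, and give its interior firms internal degree $\lceil\theta\rceil-1$.

An interior firm satisfies (2) exactly when it uses both its links or neither. Sustainable sets thus correspond to arc sets whose in-degrees and out-degrees satisfy

$$\theta y_v^-\le w_v+y_v^+,\qquad\theta y_v^+\le w_v+y_v^-.\tag{4}$$

The number of links is three times the total weight. This problem resembles integer flow with multipliers (Sahni, 1974).

We reduce from Maximum Independent Set in cubic graphs (Garey and Johnson, 1979). Let $G$ be cubic with $n$ vertices, and let $e_1(v),e_2(v),e_3(v)$ be the edges at $v$. Create a node for each edge, nodes $A_v$ and $B_v$ for each vertex, and a source whose parameter is large enough that (4) always holds there.

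There will be *plain* arcs of weight $1$, *prize* arcs of weight $6n$, and *base* arcs of weight $12n^2$. Prize and base arcs leave the source. Each vertex has one prize arc and at most five plain arcs. Maximizing weight therefore maximizes first the number of base arcs and then the number of prize arcs.

It suffices to arrange that the sets of vertices whose prize arcs are used, in feasible solutions containing all base arcs, are exactly the independent sets of $G$.

*STEP 3: the case $\theta>1$.* The sequence $\lceil\theta k\rceil$ has average increment $\theta>1$. Choose $k\ge2$ such that

$$w:=\lceil\theta(k+1)\rceil-2\ge\theta k.$$

Give each of $A_v$ and $B_v$ the parameter $w$ and $k$ base arcs. Give each edge node the parameter $\lceil\theta\rceil$. The prize arc of $v$ enters $A_v$, and its plain arcs are

$$A_v\to e_1(v),\quad A_v\to B_v,\quad B_v\to e_2(v),\quad B_v\to e_3(v).$$

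Suppose that all base arcs are used. At $A_v$ and $B_v$, the second inequality in (4) is automatic, since $w\ge2\theta$. The first says that one further incoming arc requires both outgoing arcs. An edge node accepts one arc but not two.

A prize at $v$ thus occupies all three edges at $v$, so the prize vertices are independent. Conversely, for an independent set $J$, the base arcs together with the prize and plain arcs of $J$ are feasible.

*STEP 4: the case $0<\theta<1$.* The sequence $\lfloor w/\theta\rfloor$ has average increment $1/\theta>1$. Choose an integer $w\ge2$ such that $k:=\lfloor w/\theta\rfloor$ satisfies $k+2\le(w+1)/\theta$.

Add a node $C_v$ for each vertex, and give every node except the source the parameter $w$. Edge nodes receive $k+1$ base arcs, $A_v$ and $B_v$ receive $k$ each, and $C_v$ receives $k-1$. The prize arc of $v$ enters $C_v$, and its plain arcs are

$$e_1(v)\to A_v,\quad e_2(v)\to B_v,\quad e_3(v)\to B_v,\quad B_v\to A_v,\quad A_v\to C_v.$$

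Away from the source, in-degrees are at most $k+2$ and out-degrees are at most $2$. So (4) says exactly that a node with more than $k$ incoming arcs needs an outgoing arc.

If all base arcs are used, every edge node sends an arc towards one of its endpoints $v$. This forces $A_v\to C_v$, which excludes the prize of $v$. The prize vertices are therefore independent. Conversely, for an independent set $J$, the base arcs, the prize arcs of $J$ and the plain arcs of all vertices outside $J$ are feasible.

For fixed $\theta$, both constructions have polynomial size. ∎

**Proof of Proposition 12.** With positive access, we can follow links along $S_1\to S_2\to S_3\to S_1$ until a firm repeats. The resulting cycle has $\sigma\ge1$.

For the construction, assign to each firm $j$ a target sector $S_{\tau(j)}\ne S^j$, so that each sector has exactly $k$ firms with each possible target. Link two firms when at least one of them targets the sector of the other. The access is $1/(r-1)$.

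Every link leads to the target of at least one endpoint. Hence, for any nonempty $F$,

$$\sum_j y_j^{\tau(j)}\ge|F|=\frac12\sum_j y_j.$$

Some active firm therefore has at least half of its partners in one sector, and $\sigma(F)\le1$. Thus $\theta^*=1$.

In $X$, every firm has partners in all $r-1$ other sectors. Summing (1) gives

$$\sum_i U_i(X)=\beta\,(r-2-\theta)\sum_j y_j.$$

Permutations of the sectors, and of firms with the same sector and target, act transitively on the firms. All payoffs are therefore equal, and they are positive when $\theta<r-2$. ∎

For Theorem 13, we first allow links to be used with multiplicities. Put $\eta=1$ if $r=4$, and $\eta=1/3$ if $r\ge5$.

**Lemma 15.** *Suppose that a network with $r\ge4$ sectors has access greater than $1/(r-1)$. Then its external links admit nonnegative integer weights, not all zero, such that at each firm the weight towards any one sector is at most $1/(2+\eta)$ times the total weight at that firm.*

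*Proof.* Use a coordinate vector $\mathbf e_{j,a}$ for each firm $j$ and each sector $S_a\ne S^j$. Consider the vectors:

- $\mathbf e_{i,b}+\mathbf e_{j,a}$, for each external link $ij$ with $i\in S_a$ and $j\in S_b$;
- $-(\mathbf e_{j,a}+\mathbf e_{j,b}+\eta\,\mathbf e_{j,\ell})$, for each firm $j$ and distinct sectors $S_a,S_b,S_\ell$ other than $S^j$.

By Gordan's theorem, either a nontrivial nonnegative rational combination of these vectors vanishes, or some vector $\pi$ has positive inner product with all of them.

In the first case, use the coefficients of the link vectors as weights. They are not all zero, since the other vectors have negative coordinate sum. At each firm, the vector of weights by sector is a nonnegative combination of vectors whose nonzero entries are $1,1,\eta$. It therefore satisfies the required inequalities. Clearing denominators gives the result.

We now exclude the second case, in which

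$$\pi(i,b)+\pi(j,a)>0,\qquad \pi(j,a)+\pi(j,b)+\eta\,\pi(j,\ell)<0\tag{5}$$

for the respective ranges of indices above.

For $a\ne b$, let $\mu_{ab}=\max_{i\in S_a}(-\pi(i,b))$. Choose a firm that attains this maximum, and let $N_{ab}$ be its neighborhood in $S_b$. By (5),

$$\pi(j,a)>\mu_{ab}\qquad\text{for all } j\in N_{ab}.\tag{6}$$

For fixed $b$, each of the $r-1$ sets $N_{ab}$ has more than $|S_b|/(r-1)$ members. So they are all nonempty, and some two of them intersect.

*The case $r\ge5$.* By (5), $\pi$ has a negative entry. Scale $\pi$ so that its least entry is $-1$, and relabel the sectors so that $\mu_{12}=1$. Then (5) gives

$$\pi(j,a)+\pi(j,b)<\eta\tag{7}$$

for any two distinct sectors $S_a,S_b$ other than $S^j$. Applying (6) and (7) to a member of $N_{ab}$ yields

$$\mu_{b\ell}>\mu_{ab}-\eta\qquad\text{for distinct } a,b,\ell.$$

Apply this inequality along the sequences of sectors $(1,2,3)$, $(1,2,a,3)$ with $a\ge4$, and $(1,2,4,1,3)$. We obtain

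$$\mu_{23}>1-\eta,\qquad \mu_{a3}>1-2\eta\ \ (a\ge4),\qquad \mu_{13}>1-3\eta.$$

Now take $j\in N_{a3}\cap N_{b3}$ for some $a\ne b$. By (6),

$$\pi(j,a)+\pi(j,b)>2-5\eta=\eta,$$

which contradicts (7).

*The case $r=4$.* Here (5) says that $\sum_a\pi(j,a)<0$ for every $j$. Put $h_{ab}=\max\{0,\mu_{ab}+\mu_{ba}\}$. Every $j\in S_b$ satisfies $\pi(j,a)\ge-\mu_{ba}$. If $j\in N_{ab}$, then (6) improves this to $\pi(j,a)\ge-\mu_{ba}+h_{ab}$.

Fix $b$. Some firm lies in two of the three sets $N_{ab}$, and some firm lies in the third. For one of these firms, call it $j_b$, the sets containing it carry at least half of $\sum_{a\ne b}h_{ab}$. Thus

$$\sum_{a\ne b}\pi(j_b,a)\ge\sum_{a\ne b}\left(\tfrac12h_{ab}-\mu_{ba}\right).$$

Summing over $b$ gives

$$0>\sum_{a<b}\left(h_{ab}-\mu_{ab}-\mu_{ba}\right)\ge0,$$

a contradiction. ∎

**Proof of Theorem 13.** We turn the weights of Lemma 15 into agreements by sampling and a standard convexity argument in the style of Erdős (1964). All constants below depend only on $r$ and $\delta$.

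*STEP 1: a small pattern.* Put $\varepsilon=\delta-1/(r-1)$, and choose $m\ge1$ with $r^2m\,e^{-2m\varepsilon^2}<1/2$. Create $m$ positions for each sector. Fill each position independently with a uniformly random firm of that sector. Join two positions of different sectors when their firms are linked.

By Hoeffding's inequality and a union bound, the resulting graph on the positions has access greater than $1/(r-1)$ with probability at least $1/2$. There are at most $2^{\binom{rm}{2}}$ graphs on the positions. So some graph $H$ with this access occurs with probability at least $\gamma=2^{-(rm)^2}$.

Lemma 15 gives weights $x_{uv}$ on the edges of $H$. Since there are finitely many possible graphs $H$, the weights can be bounded by an integer $K=K(r,\delta)$.

*STEP 2: many copies of each position.* Now draw $K$ independent firms for each position. Let $\mathcal A$ be the event that every choice of one draw per position produces $H$.

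Replace the single draws by $K$ draws, one position at a time. Conditional on all other draws, each replacement raises the probability of success to the power $K$. By Jensen's inequality, the unconditional probability is at least the $K$-th power of its previous value. Hence

$$\Pr(\mathcal A)\ge\gamma^{K^{rm}}.$$

The probability that two draws coincide is at most $(rmK)^2/n_0$, which is smaller when $n_0$ is large.

We therefore obtain disjoint sets $V_u$ of $K$ firms, one for each position $u$ and contained in its sector. Whenever $uv\in H$, all links between $V_u$ and $V_v$ belong to $X$.

*STEP 3: the agreements.* For each $uv\in H$, choose an $x_{uv}$-regular bipartite graph between $V_u$ and $V_v$, which is possible because $x_{uv}\le K$. Let $F$ be the union of these graphs. It is nonempty.

For a firm $j\in V_u$, the number $y_j^a$ equals the weight at $u$ towards sector $a$. Thus $(2+\eta)\,y_j^a\le y_j$ for every $a$, and $\sigma(F)\ge1+\eta$. ∎
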